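\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kk}{\mathsf k}
\newcommand{\defeq}{\coloneqq}
\newcommand{\epsBD}{\varepsilon_{\rm BD}}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the sampling guarantee for\\
blind denoising diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind denoising diffusion models (BDDMs) generate samples with a denoiser that is never told the noise level. Kadkhodaie, Pooladian, Chewi, and Simoncelli proved that this costs little in Kullback--Leibler divergence when the intrinsic dimension $\kk$ of the data is small compared with the ambient dimension $d$. Their argument passes through a concentration theorem for the posterior of the noise level. We give a short proof that needs no such theorem. We integrate the noise level out at the start and compare the blind and non-blind posteriors of the clean signal by exchanging one sample from each. The proof recovers the full result under weaker assumptions, with the rate $\kk^3/d+\kk^5/d^2$ reduced to $\kk^3/d$.
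\end{abstract}

\section{Introduction}
A diffusion model turns Gaussian noise into a sample from a data distribution $p_X$ on $\R^d$ by denoising it gradually. Its basic ingredient is the Bayes denoiser at noise level $\sigma$, which Tweedie's formula links to the score of the noisy distribution $p_\sigma$:
\begin{align}\label{eq:tweedie}
    f_\sigma^\star(y)\defeq\E[X\mid X+\sigma Z=y]=y+\sigma^2\,\nabla\log p_\sigma(y)\,.
\end{align}
Most implementations pass $\sigma$ to the network. A \emph{blind} model withholds it, so the best it can learn is a single function $f^\star$ that serves all noise levels.

The main theorem of \citet[Theorem~3.6]{KPCS26} bounds the sampling error of such a model. Its substance is the estimate
\begin{align}\label{eq:old}
    \|f^\star-f^\star_\tau\|_{L^2(p_\tau)}^2\lesssim\tau^2\,\Bigl(\frac{\kk^3}{d}+\frac{\kk^5}{d^2}\Bigr)
\end{align}
at each noise level $\tau$ visited by the sampler. The original proof writes $f^\star$ as an average of the $f_\sigma^\star$ over the posterior of $\sigma$. It bounds $\partial_\sigma f_\sigma^\star$ and the derivative of the log-posterior with high probability for all $\sigma$, derives tail bounds for that posterior in several regimes, and then integrates both the posterior tails and the failure probability.

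\subsection*{Contributions}
We prove the theorem without these steps (Theorem~\ref{thm:main}). Both $f^\star(Y)$ and $f^\star_\tau(Y)$ are posterior means of the clean signal, and the ratio of the two posteriors at a point $x$ depends only on $\|Y-x\|$. Three elementary facts then suffice.
\begin{enumerate}
\item The difference of the two means is controlled by how much this ratio changes between a sample from one posterior and a sample from the other (Lemma~\ref{lem:swap}, by symmetry).
\item The ratio is nearly flat where $\|Y-x\|^2\approx\tau^2d$ (Lemma~\ref{lem:slope}, by a one-dimensional integration by parts that does not involve $p_X$).
\item The two samples are close (Lemma~\ref{lem:close}, by covering).
\end{enumerate}
H\"older's inequality combines them into~\eqref{eq:old}. The passage from~\eqref{eq:old} to the sampling guarantee is the usual Girsanov argument, as in the original paper.

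The shorter proof also gives slightly more. It does not need $d\gtrsim\log(\sigma_0/\sigma_T)$, it allows $\kk$ to be measured at a coarser scale, it covers noise priors other than power laws, and it shows that the term $\kk^5/d^2$ is redundant.

\subsubsection*{Notation}
Throughout, $X\sim p_X$ and $Z\sim\cN(0,I)$ are independent, and $p_\sigma$ is the law of $X+\sigma Z$. For a real random variable $\xi$, we write $\|\xi\|_{L^q}\defeq(\E|\xi|^q)^{1/q}$ and $\xi_\pm\defeq\max\{\pm\xi,0\}$. The symbol $\lesssim$ hides absolute constants only.

\section{Preliminaries on blind models}
The setting is that of \citet{KPCS26}.

\subsection{Training}
Let $0<\sigma_T<\sigma_0$ be the smallest and largest noise levels used in sampling, and let $\Pi_0$ be a prior density on a compact interval $J$ with $[\sigma_T,\sigma_0]\subseteq J\subset(0,\infty)$. A blind denoiser $\widehat f_\theta:\R^d\to\R^d$ is fitted by least squares to predict $X$ from $X+\sigma Z$, where $\sigma\sim\Pi_0$ is independent of $(X,Z)$. Its population target is therefore
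\begin{align*}
    f^\star(y)\defeq\E[X\mid X+\sigma Z=y]\,,\qquad\sigma\sim\Pi_0\,.
\end{align*}

\subsection{Sampling}
Given positive, bounded diffusion coefficients $(a_t)_{t\in[0,T]}$, the sampler runs
\begin{align}\label{eq:sampler}
    \dd Y_t=(\widehat f_\theta(Y_t)-Y_t)\dd t+\sqrt{2a_t}\dd B_t\,,\qquad Y_0\sim\cN(0,\sigma_0^2I)\,,
\end{align}
and $\widehat p_T$ denotes the law of $Y_T$. As usual, this equation is taken to be well posed: from every starting time and point it has a weak solution, unique in law. This holds, for example, for a Lipschitz network.

\subsection{Related work}
Sampling with a blind denoiser goes back to \citet{KS21}. The effect of removing noise conditioning has also been studied by \citet{Sun25}, \citet{SDM26}, and \citet{Hel26}.

The closest work is \citet{KPCS26}, to whom the theorem, the implicit schedule~\eqref{eq:schedule}, and the three-term error decomposition are due. We include proofs of everything we take from that paper. Building on its posterior estimates, \citet{Shen26} showed that its rate for estimating the noise level is minimax optimal up to logarithms. That work treats the estimation problem separately from the sampler, and we know of no second proof of the sampling guarantee.

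Our tools have precedents. Lemma~\ref{lem:swap} is detailed balance for a swap move under the acceptance rule of \citet{Bar65}; the same $\tanh$ identity underlies uncertainty relations in stochastic thermodynamics \citep{HV19}. Lemma~\ref{lem:slope} is an integration by parts in the style of \citet{Ste81}. Lemma~\ref{lem:close} is a blind counterpart of the covering bounds for Gaussian posteriors in \citet{LY24}, \citet[Appendix~E]{CCDR26}, and \citet[Proposition~F.2]{KPCS26}. Its proof uses the prior-mass bound familiar from Bayesian nonparametrics \citep{GGV00} and an offset maximum as in \citet{LRS15}. What is new here is the direct comparison of the two signal posteriors.

\section{Theoretical results}\label{sec:theory}
We state the results and explain how they fit together. The appendix gives the complete proofs.

\subsection{The optimal blind denoiser as a posterior mean}
Averaging the Gaussian likelihood over the noise prior gives a positive, decreasing function of the squared distance,
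\begin{align}\label{eq:g}
    g(u)\defeq\int_J\sigma^{-d}\,e^{-u/(2\sigma^2)}\,\Pi_0(\sigma)\dd\sigma\,,\qquad u\ge0\,.
\end{align}
By Bayes' rule, $f^\star_\tau(y)$ and $f^\star(y)$ are the means, respectively, of
\begin{align}\label{eq:posteriors}
    P_y(\mathrm dx)\propto e^{-\|y-x\|^2/(2\tau^2)}\,p_X(\mathrm dx)\,,\qquad
    Q_y(\mathrm dx)\defeq\frac{g(\|y-x\|^2)}{m(y)}\,p_X(\mathrm dx)\,,
\end{align}
where $m(y)\defeq\int g(\|y-x\|^2)\,p_X(\mathrm dx)$.

\subsection{The ideal process and its noise schedule}\label{sec:schedule}
The coefficients $(a_t)$ determine the implicit schedule
\begin{align}\label{eq:schedule}
    \sigma_t^2\defeq\sigma_0^2\,e^{-2t}+2\int_0^ta_s\,e^{-2(t-s)}\dd s\,.
\end{align}
As in \citet{KPCS26}, its endpoints are its extreme values: $\sigma_t\in[\sigma_T,\sigma_0]$ for $t\in[0,T]$. The sampler is compared with the process that knows this schedule,
\begin{align}\label{eq:ideal}
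    \dd X_t=(f^\star_{\sigma_t}(X_t)-X_t)\dd t+\sqrt{2a_t}\dd B_t\,,\qquad X_0\sim p_{\sigma_0}\,.
\end{align}

\begin{lemma}[{\citealp[Proposition~3.2]{KPCS26}}]\label{lem:marginals}
If $p_X$ has bounded support, then $X_t\sim p_{\sigma_t}$ for all $t\in[0,T]$.
\end{lemma}

\subsection{Error bound in continuous time}\label{sec:main}
\begin{definition}[Intrinsic dimension]
Let $N$ be the least number of balls of radius $r$ that cover the support of $p_X$. The intrinsic dimension at scale $r$ is $\kk\defeq1+\log N$.
\end{definition}

Fix any scale $0<r\le\sigma_T/\sqrt d$. We assume:
\begin{description}
\item[(A0)] $\Pi_0$ is positive and $C^1$ on $J$, with $|\sigma\,\Pi_0'(\sigma)/\Pi_0(\sigma)|\le\sqrt d$.
\item[(A1)] $\mathsf m_2^2\defeq\E\|X\|^2<\infty$.
\item[(A2)] $d\ge\max\{\kk,72\}$. In particular, $p_X$ has bounded support.
\item[(A3)] $\int_0^Ta_t^{-1}\,\|\widehat f_\theta-f^\star\|^2_{L^2(p_{\sigma_t})}\dd t\le\epsBD^2$.
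\end{description}

These conditions follow from those of \citet{KPCS26}. That paper takes $r=\sigma_T^2/(\sigma_0\sqrt d)$, requires $d$ to exceed a large constant multiple of $\kk+\log(\sigma_0/\sigma_T)$, and works with the priors $\Pi_0(\sigma)\propto\sigma^{\alpha-3}$ on $[\sigma_T,\sigma_0]$ for $\alpha=O(1)$ (see its Section~3.4). For such a prior, \textbf{(A0)} reads $|\alpha-3|\le\sqrt d$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A0)}--\textbf{(A3)}, and let $\mathsf P$ and $\widehat{\mathsf P}$ be the path laws of~\eqref{eq:ideal} and~\eqref{eq:sampler} on $[0,T]$. For an absolute constant $C$,
\begin{align*}
    \KL(p_{\sigma_T}\|\widehat p_T)\le\KL(\mathsf P\|\widehat{\mathsf P})
    \le\frac{\mathsf m_2^2}{2\sigma_0^2}+\frac{\epsBD^2}{2}+C\,\frac{\kk^3}{d}\int_0^T\frac{\sigma_t^2}{a_t}\dd t\,.
\end{align*}
\end{theorem}

The last term comes from a bound at a single noise level.

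\begin{proposition}\label{prop:gap}
Under \textbf{(A0)} and \textbf{(A2)}, for every $\tau\in[\sigma_T,\sigma_0]$,
\begin{align*}
    \|f^\star-f^\star_\tau\|^2_{L^2(p_\tau)}\lesssim\tau^2\,\kk^3/d\,.
\end{align*}
\end{proposition}

\subsection{Interpretation as a comparison of two posteriors}\label{sec:overview}
Dividing the data, the noise levels, and $r$ by $\tau$ preserves $\kk$ and \textbf{(A0)}, and divides both sides of Proposition~\ref{prop:gap} by $\tau^2$. In the three lemmas below and in the proof of the proposition, we therefore assume \textbf{(A0)}, \textbf{(A2)}, and
\begin{align}\label{eq:normalization}
    \tau=1\in J\,,\qquad r\le1/\sqrt d\,.
\end{align}

Let $Y\defeq X+Z$. Given $Y$, the true signal $X$ has law $P_Y$. Given $(X,Z)$, draw $X'\sim Q_Y$. Then $X$ and $X'$ are conditionally independent given $Y$, and
\begin{align*}
    f^\star(Y)-f_1^\star(Y)=\E[X'-X\mid Y]\,.
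\end{align*}
When the two posteriors are similar, most of this expectation cancels. The first lemma makes the cancellation explicit.

\begin{lemma}[Exchange identity]\label{lem:swap}
Let $P$ and $Q$ be probability measures on $\R^d$ with bounded support and $\mathrm dQ/\mathrm dP=w>0$. If $V\sim P$ and $V'\sim Q$ are independent, then
\begin{align*}
    \E[V'-V]=\E\Bigl[(V'-V)\tanh\Bigl(\frac12\log\frac{w(V')}{w(V)}\Bigr)\Bigr]\,.
\end{align*}
\end{lemma}

For the posteriors~\eqref{eq:posteriors}, $w(x)$ is proportional to $e^{u/2}g(u)$ at $u=\|Y-x\|^2$. Set
\begin{align*}
    \mu\defeq-2\,(\log g)'\,,\qquad U\defeq\|Y-X\|^2=\|Z\|^2\,,\qquad U'\defeq\|Y-X'\|^2\,.
\end{align*}
The logarithmic derivative of $e^{u/2}g(u)$ is $(1-\mu(u))/2$. Applying Lemma~\ref{lem:swap} conditionally on $Y$ thus gives the exact formula
\begin{align}\label{eq:key}
    f^\star(Y)-f^\star_1(Y)=\E[(X'-X)\,\Theta\mid Y]\,,\qquad
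    \Theta\defeq\tanh\Bigl(\frac14\int_U^{U'}(1-\mu(u))\dd u\Bigr)\,.
\end{align}
The next two lemmas show that the integrand is small and that the interval is short.

\begin{lemma}[Slope of the blind likelihood]\label{lem:slope}
We have
\begin{align}
    \mu(u)&\ge\frac{d}{2\,(2d+u)} &&\text{for }u\ge0\,,\label{eq:slope_global}\\
    |\mu(u)-1|&\le6\,\frac{|u-d|+\sqrt d}{d} &&\text{for }u\ge d/2\,.\label{eq:slope_local}
\end{align}
\end{lemma}

\begin{lemma}[The two samples are close]\label{lem:close}
Let $D\defeq\|X'-X\|$ and $\Delta\defeq U'-U$. Then $\|D\|_{L^6}\lesssim\sqrt\kk$ and $\|\Delta\|_{L^6}\lesssim\kk$.
\end{lemma}

The rate can now be read from~\eqref{eq:key}. For $\kk\le\sqrt d$, a vector of length about $\sqrt\kk$ is multiplied by the integral of a function of size $1/\sqrt d$ over an interval of length about $\kk$. The square of the product is $\kk^3/d$.

\section{Conclusion}
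The continuous-time guarantee for BDDMs follows from comparing two posteriors of the clean signal, with no concentration theorem for the noise level. The noise prior enters only through the scalar inequalities of Lemma~\ref{lem:slope}, and the geometry of the data only through Lemma~\ref{lem:close}. We have not revisited the separate discretization analysis of \citet{KPCS26}, and we do not know whether the power $\kk^3$ is sharp.

\appendix

\section{Proofs for Section~\ref{sec:schedule}}
\subsection{Two standard facts about diffusions}
Consider an SDE $\mathrm dX_t=b_t(X_t)\dd t+\sqrt{2a_t}\dd B_t$ on $[0,T]$.

\emph{Superposition} \citep[Theorem~2.5]{Tre16}. Suppose a weakly continuous curve of probability measures solves $\partial_t\rho_t=a_t\,\nabla\cdot\nabla\rho_t-\nabla\cdot(\rho_tb_t)$, with $\int_0^T\!\int\|b_t\|\dd\rho_t\dd t<\infty$. Then it is the curve of marginals of a weak solution of the SDE.

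\emph{Girsanov's bound} \citep[see][Lemma~4.4 and its proof, after the time change $s=2\int_0^ta_v\dd v$]{Lac23}. Let $(Y_t)$ solve a well-posed SDE with the same $a_t$ and with drift $\widehat b_t$. The path laws $\mathsf P$ of $(X_t)$ and $\widehat{\mathsf P}$ of $(Y_t)$ satisfy
\begin{align}\label{eq:girsanov}
    \KL(\mathsf P\|\widehat{\mathsf P})\le\KL\bigl(\mathsf{Law}(X_0)\,\|\,\mathsf{Law}(Y_0)\bigr)+\int_0^T\frac{\E\|b_t(X_t)-\widehat b_t(X_t)\|^2}{4a_t}\dd t\,.
\end{align}

\subsection{Proof of Lemma~\ref{lem:marginals}}
By~\eqref{eq:schedule}, $\frac12\,\partial_t\sigma_t^2=a_t-\sigma_t^2$. The heat equation and~\eqref{eq:tweedie} give
\begin{align*}
    \partial_tp_{\sigma_t}=(a_t-\sigma_t^2)\,\nabla\cdot\nabla p_{\sigma_t}
    =a_t\,\nabla\cdot\nabla p_{\sigma_t}-\nabla\cdot\bigl(p_{\sigma_t}\,(f^\star_{\sigma_t}-\mathrm{id})\bigr)\,.
\end{align*}
Since the support is bounded, both $f_\sigma^\star$ and its Jacobian $\sigma^{-2}\,\mathrm{Cov}(X\mid X+\sigma Z=\cdot\,)$ are bounded uniformly over $\sigma\ge\sigma_T$. Superposition therefore yields a solution of~\eqref{eq:ideal} with marginals $p_{\sigma_t}$, and the solution is unique because the drift is Lipschitz.\qed

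\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:overview}}

\subsection{Proof of Lemma~\ref{lem:swap}}
For $s,s'>0$, we have $1-\tanh(\frac12\log\frac{s'}{s})=\frac{2s}{s+s'}$. Hence the left side minus the right side equals
\begin{align*}
    \iint(v'-v)\,\frac{2\,w(v)\,w(v')}{w(v)+w(v')}\,P(\mathrm dv)\,P(\mathrm dv')\,.
\end{align*}
The integrand is integrable and changes sign when $v$ and $v'$ are exchanged, so the integral is zero.\qed

\subsection{Proof of Lemma~\ref{lem:slope}}
Fix $u\ge0$. Let $\rho(\sigma)$ be the integrand in~\eqref{eq:g}, and let $\E_u$ denote the average over $\sigma\in J$ with density $\rho/g(u)$. Put $\lambda\defeq\sigma^{-2}$ and $\beta\defeq\sigma\,\Pi_0'(\sigma)/\Pi_0(\sigma)$. Then $\mu(u)=\E_u\lambda$ and $\sigma\rho'/\rho=u\lambda-d+\beta$.

Because $1\in J$, the function $(\sigma-\sigma^{-1})\,\rho(\sigma)$ is nonpositive at the left end of $J$ and nonnegative at the right end. Its derivative thus has a nonnegative integral, that is,
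\begin{align}\label{eq:ibp}
    \E_u\bigl[1+\lambda+(\lambda-1)\,(d-\beta-u\lambda)\bigr]\ge0\,.
\end{align}

Expanding~\eqref{eq:ibp} in powers of $\lambda$ and dropping the term $-u\lambda^2$ gives
\begin{align*}
    \E_u[(d+1-\beta+u)\,\lambda]\ge\E_u[d-1-\beta]\,.
\end{align*}
Since $1+|\beta|\le1+\sqrt d\le d/2$, we get $(2d+u)\,\mu(u)\ge d/2$, which is~\eqref{eq:slope_global}.

Expanding~\eqref{eq:ibp} in powers of $\lambda-1$ instead, with $s\defeq(\E_u(\lambda-1)^2)^{1/2}$, gives
\begin{align*}
    us^2\le2+\E_u[(d+1-\beta-u)\,(\lambda-1)]\le2+(|u-d|+2\sqrt d)\,s\,.
\end{align*}
For $u\ge d/2$, it follows that $|\mu(u)-1|\le s\le(|u-d|+2\sqrt d)/u+\sqrt{2/u}$, which implies~\eqref{eq:slope_local}.\qed

\subsection{Proof of Lemma~\ref{lem:close}}
Partition the support into Borel cells $B_1,\dots,B_N$, with $B_j$ contained in a ball of radius $r$ centered at $z_j$. Let $B(X)$ be the cell containing $X$, and let $\eta\defeq4r\|Z\|+4r^2$. Since $U\sim\chi^2_d$ and $r\le1/\sqrt d$,
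\begin{align}\label{eq:chi}
    \|U-d\|_{L^{18}}\lesssim\sqrt d\,,\qquad\|\eta\|_{L^{18}}\lesssim1\,.
\end{align}
We also use that, for a random variable $\xi$,
\begin{align}\label{eq:moment}
    \E e^\xi\le N\quad\Longrightarrow\quad\E e^{\xi_+}\le1+N\le e^\kk\quad\Longrightarrow\quad\|\xi_+\|_{L^{18}}\lesssim\kk\,.
\end{align}
The last step holds because $\mathbb P(\xi_+>\kk+s)\le e^{-s}$ by Markov's inequality, and $\kk\ge1$.

\paragraph{Upper bound on $\Delta$.}
Every $x\in B(X)$ satisfies $\|Y-x\|^2\le(\|Z\|+2r)^2=U+\eta$. As $g$ is decreasing, $m(Y)\ge p_X(B(X))\,g(U+\eta)$. The definition of $Q_Y$ gives $\E[1/g(U')\mid X,Z]=1/m(Y)$. Therefore
\begin{align*}
    \E\,\frac{g(U+\eta)}{g(U')}=\E\,\frac{g(U+\eta)}{m(Y)}\le\E\,\frac1{p_X(B(X))}\le N\,,
\end{align*}
and the conclusions of~\eqref{eq:moment} hold for $H\defeq\bigl(\log\frac{g(U+\eta)}{g(U')}\bigr)_+$. If $U'>U+\eta$, then~\eqref{eq:slope_global} yields
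\begin{align*}
    H=\frac12\int_{U+\eta}^{U'}\mu(u)\dd u\ge\frac d4\log\frac{2d+U'}{2d+U+\eta}\,.
\end{align*}
Rearranging and using $e^s-1\le se^s$, we obtain
\begin{align*}
    \Delta_+\le\eta+4\cdot\frac{2d+U+\eta}{d}\cdot H\cdot e^{4H/d}\,,
\end{align*}
which also holds trivially if $U'\le U+\eta$. By Jensen's inequality and \textbf{(A2)}, $\E e^{72H/d}\le e^{72\kk/d}\le e^{72}$. The three random factors in the product thus have $L^{18}$ norms $O(1)$, $O(\kk)$, and $O(1)$. H\"older's inequality gives $\|\Delta_+\|_{L^6}\lesssim\kk$.

\paragraph{Lower bound on $\Delta$.}
Let $v_j\defeq(z_j-X)/4$ and $S\defeq\max_{j\le N}\bigl(\langle Z,v_j\rangle-\frac12\|v_j\|^2\bigr)_+$. Since $Z$ is independent of $X$, each variable $\exp(\langle Z,v_j\rangle-\frac12\|v_j\|^2)$ has mean one. So $\|S\|_{L^{18}}\lesssim\kk$ by~\eqref{eq:moment}. For the index $j$ with $X'\in B_j$,
\begin{align*}
    \langle Z,X'-X\rangle\le r\|Z\|+4S+\frac{\|z_j-X\|^2}{8}\le r\|Z\|+4S+\frac{D^2+r^2}{4}\,.
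\end{align*}
Consequently $\Delta=D^2-2\,\langle Z,X'-X\rangle\ge\frac12D^2-8S-\eta$, that is,
\begin{align*}
    \tfrac12D^2+\Delta_-\le\Delta_++8S+\eta\,.
\end{align*}
The right side has $L^6$ norm $O(\kk)$. Since $\|D\|_{L^6}^2\le\|D^2\|_{L^6}$, both claims follow.\qed

\subsection{Proof of Proposition~\ref{prop:gap}}
Normalize as in~\eqref{eq:normalization}, and let $A\defeq(|U-d|+|\Delta|+\sqrt d)/d$. If $A\le1/2$, then every $u$ between $U$ and $U'$ satisfies $u\ge d/2$, and~\eqref{eq:slope_local} gives $|\mu(u)-1|\le6A$. In that case $|\Theta|\le\frac32A\,|\Delta|$, because $|\tanh s|\le|s|$. If $A>1/2$, then $|\Theta|\le1<2A$. In both cases,
\begin{align*}
    |\Theta|\le2A\,(1+|\Delta|)\,.
\end{align*}
Apply Jensen's and H\"older's inequalities to~\eqref{eq:key}, and then use Lemma~\ref{lem:close} and~\eqref{eq:chi}:
\begin{align*}
    \|f^\star-f_1^\star\|_{L^2(p_1)}\le\|D\,\Theta\|_{L^2}
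    \le2\,\|D\|_{L^6}\,\|A\|_{L^6}\,(1+\|\Delta\|_{L^6})
    \lesssim\sqrt\kk\cdot\frac{\sqrt d+\kk}{d}\cdot\kk\,.
\end{align*}
This is~\eqref{eq:old}, and it proves the proposition when $\kk\le\sqrt d$. When $\kk>\sqrt d$, the bound $|\Theta|\le1$ gives $\|D\,\Theta\|_{L^2}^2\lesssim\kk\le\kk^3/d$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The first inequality is data processing. By convexity of the KL divergence,
\begin{align*}
    \KL\bigl(p_{\sigma_0}\|\cN(0,\sigma_0^2I)\bigr)\le\E\KL\bigl(\cN(X,\sigma_0^2I)\|\cN(0,\sigma_0^2I)\bigr)=\frac{\mathsf m_2^2}{2\sigma_0^2}\,.
\end{align*}
The drifts of~\eqref{eq:sampler} and~\eqref{eq:ideal} differ by $(\widehat f_\theta-f^\star)+(f^\star-f^\star_{\sigma_t})$. Hence~\eqref{eq:girsanov} and Lemma~\ref{lem:marginals} give
\begin{align*}
    \KL(\mathsf P\|\widehat{\mathsf P})\le\frac{\mathsf m_2^2}{2\sigma_0^2}
    +\int_0^T\frac{\|\widehat f_\theta-f^\star\|^2_{L^2(p_{\sigma_t})}+\|f^\star-f^\star_{\sigma_t}\|^2_{L^2(p_{\sigma_t})}}{2a_t}\dd t\,.
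\end{align*}
Assumption \textbf{(A3)} bounds the first part of the integral, and Proposition~\ref{prop:gap} with $\tau=\sigma_t$ bounds the second.\qed

\end{document}
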